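# Regret of Langevin Value Iteration in Linear MDPs: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ishfaq et al. (ICLR 2024) asserts that Langevin Monte Carlo least-squares value iteration (LMC-LSVI) has regret $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ in linear Markov decision processes. Their paper states it for one Langevin chain per step, and again, with arbitrary confidence, for the maximum of logarithmically many chains. We show that the one-chain statement is false. On a two-step problem of dimension $O(\log T)$, the regret is $\Omega(T/\log T)$ with probability tending to one. We then give a short, self-contained proof of the multi-chain statement, at the full rate and for every confidence level. The proof uses no covering argument and no products of matrices across episodes, and it does not need optimism to hold at all states at once. The counterexample also shows that a logarithmic number of chains is necessary for this rate.

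## 1 Introduction

Randomized value iteration explores by acting greedily on a noisy estimate of the Q function [7, 8, 9]. Ishfaq et al. [1] generate the noise by running Langevin Monte Carlo (LMC) on the regression loss. Their main result [1, Theorem 4.2] claims regret $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ in a linear Markov decision process (MDP) of dimension $d$ and horizon $H$, over $T$ steps. The claim is made with probability $1-\delta$ for every $\delta\in(c,1)$, where $c=1/(2\sqrt{2e\pi})$. Its second form [1, Theorem D.6] allows every $\delta\in(0,1)$, and uses the maximum of $O(\log(T/\delta))$ chains.

The published argument has a gap. The proof of [1, Lemma B.7] shows that one fixed Q value, in one episode, is optimistic with probability at least $c$. The regret analysis then uses $c$ as an upper bound on the probability that optimism fails anywhere. Hsu et al. [4] noticed the missing uniformity over states and actions, which also affects the multi-chain proof. Their analysis uses $\tilde O(d)$ chains and an additional covering argument. This leaves open whether the one-chain claim is true.

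**Main contributions.** We do not prove [1, Theorem 4.2] as printed, because it is false. Theorem 4.3 refutes it for every fixed $\delta<1$ and every deterministic temperature schedule of the prescribed order. Theorem 4.2 below proves the multi-chain form in full. It keeps the regularization, step size, update number, warm start, number of chains and order of temperature used in [1].

Three observations make the proof short.

1. Conditioned on the past, each sample is Gaussian, and the warm start only shifts its mean slightly. There is no need to unroll the chain over earlier episodes.
2. The sampled weights have a bounded conditional density. A concentration bound for fixed weights therefore transfers to the sampled weights by Fubini's theorem, without a net.
3. Underestimation matters only on average along the optimal policy. A second use of Fubini's theorem reduces this average to a one-dimensional Gaussian tail.

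## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=(v^\top Av)^{1/2}$. The Euclidean norm is $\|v\|$, and logarithms are natural. The symbol $\tilde O$ hides absolute constants and powers of $\log(dHK/\delta)$.

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, transition kernels $P_h$ and rewards $r_h(x,a)\in[0,1]$ for $h\in[H]$. We assume that maxima over actions are attained measurably. The value of a policy $\pi$ from step $h$ is $V_h^\pi$, an optimal policy is $\pi^*$, and $V_h^*=V_h^{\pi^*}$. We write $P_hV(x,a)$ for the mean of $V$ under $P_h(\cdot\mid x,a)$.

There are $K$ episodes, and $T=HK$. As in [1], each episode starts from a state $x_1^k$ chosen by an adversary. The learner then computes a policy $\pi^k$ and follows it, producing a trajectory $(x_h^k,a_h^k)_h$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).$$

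**Langevin Monte Carlo (LMC).** One LMC update on a loss $L$, with step size $\eta$ and inverse temperature $\beta$, is
$$w\leftarrow w-\eta\nabla L(w)+\sqrt{2\eta}\,\sigma\epsilon,\qquad \sigma=\beta^{-1/2},\tag{1}$$
where $\epsilon\sim\mathcal N(0,I)$ is drawn afresh.

## 3 Value Iteration with Langevin Chains

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a feature map with $\|\phi\|\le1$, and put $\phi_h^k=\phi(x_h^k,a_h^k)$. The loss and design matrix at step $h$ of episode $k$ are
$$L_h^k(w)=\sum_{\tau<k}\big[r_h(x_h^\tau,a_h^\tau)+V_{h+1}^k(x_{h+1}^\tau)-w^\top\phi_h^\tau\big]^2+\|w\|^2,\qquad \Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top .$$
Thus $I\preceq\Lambda_h^k\preceq KI$. If $\hat w_h^k$ is the minimizer of the loss, then
$$L_h^k(w)=L_h^k(\hat w_h^k)+\|w-\hat w_h^k\|_{\Lambda_h^k}^2.\tag{2}$$
For $W=(w^1,\dots,w^M)\in\mathbb R^{dM}$, define
$$Q_h[W](x,a)=\min\Big\{\max_{m\in[M]}\phi(x,a)^\top w^m,\;H-h+1\Big\}^+,\qquad V_h[W](x)=\max_aQ_h[W](x,a).$$

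> **Algorithm 1** (LMC-LSVI with $M$ chains [1]).
> The inputs are noise levels $\sigma_k=\beta_k^{-1/2}$. Set $w_h^{0,m}=0$ and $V_{H+1}^k=0$. In episode $k=1,\dots,K$:
>
> 1. Observe $x_1^k$.
> 2. For $h=H,\dots,1$:
>    - Set $\eta=1/(4\lambda_{\max}(\Lambda_h^k))$ and $J=\lceil2\kappa\log(4HKd)\rceil$, where $\kappa$ is the condition number of $\Lambda_h^k$.
>    - For each $m\in[M]$, apply $J$ updates (1) to $w_h^{k-1,m}$, with loss $L_h^k$ and noise level $\sigma_k$. Call the result $w_h^{k,m}$.
>    - Set $W_h^k=(w_h^{k,m})_{m\in[M]}$, $Q_h^k=Q_h[W_h^k]$ and $V_h^k=V_h[W_h^k]$.
> 3. Follow a policy $\pi^k$ that is greedy for $(Q_h^k)_h$.

The case $M=1$ is [1, Algorithm 1]. Larger $M$ gives MS-LMC-LSVI [1, Appendix D]. The displayed formula in that appendix omits the truncation at zero, but the analysis there relies on it, and we keep it for all $M$.

Let $\mathcal F_h^k$ be generated by everything that happens before the chains of step $h$ are run in episode $k$. It determines the earlier episodes, $x_1^k$ and $W_{h+1}^k,\dots,W_H^k$. The following proposition contains all that we need about LMC.

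**Proposition 3.1.** *One can write $w_h^{k,m}=\hat w_h^k+b_h^{k,m}+\xi_h^{k,m}$, where $b_h^{k,m}$ is $\mathcal F_h^k$-measurable, so that the following hold.*

*(a) Given $\mathcal F_h^k$, the vectors $\xi_h^{k,1},\dots,\xi_h^{k,M}$ are independent with law $\mathcal N(0,\Sigma_h^k)$, where*
$$\tfrac14\sigma_k^2(\Lambda_h^k)^{-1}\preceq\Sigma_h^k\preceq\sigma_k^2(\Lambda_h^k)^{-1}.$$
*If $\Lambda_h^k$ is diagonal, so is $\Sigma_h^k$.*

*(b) Let $\mathcal G$ be the event that $\|\xi_h^{k,m}\|_{\Lambda_h^k}\le H\sqrt K$ for all $k,h,m$. On $\mathcal G$, for all $k,h,m$,*
$$\|b_h^{k,m}\|_{\Lambda_h^k}\le2/\sqrt K,\qquad \|w_h^{k,m}\|_{\Lambda_h^k}\le4H\sqrt K.$$

## 4 Theoretical Analysis

**Definition 4.1** (Linear MDP [6]). The MDP is linear if
$$P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot),\qquad r_h(x,a)=\phi(x,a)^\top\theta_h$$
for vectors $\theta_h\in\mathbb R^d$ and vectors $\mu_h$ of $d$ signed measures, with $\|\theta_h\|\le\sqrt d$ and $\big\||\mu_h|(\mathcal S)\big\|\le\sqrt d$.

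Here $|\mu_h|$ is the coordinatewise total variation, which is how the normalization is used in the proof of [1, Lemma B.5].

**Theorem 4.2** (Logarithmically many chains suffice). *Let $\delta\in(0,1)$, $M\ge7\log(HK/\delta)$ and $\iota=\log(8HKM/\delta)$. Run Algorithm 1 on a linear MDP with $\sigma_k=\sigma\ge10H\sqrt{dM\iota}$ for all $k$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le7\sigma H\sqrt{(2d+4\iota)\,dK\iota}.$$
*In particular, $M=O(\log(2HK/\delta))$ and $\sigma=10H\sqrt{dM\iota}=\tilde O(H\sqrt d)$ give*
$$\mathrm{Regret}(K)=\tilde O\big(d^{3/2}H^{3/2}\sqrt T\big).$$

The choice in [1, Theorem D.6] is $M=\log(HK/\delta)/\log\frac1{1-c}\approx7.75\log(HK/\delta)$, so that theorem follows.

**Theorem 4.3** (Fewer chains fail). *Let $M\ge1$ and $\Delta=7^{-M}/100$. Suppose that $K\ge2$ and*
$$128\,\Delta^{-2}\log K\le d\le K^{1/4}.$$
*There is a linear MDP of dimension $d$, with $H=2$ and two actions, that has the following property. For every deterministic schedule with $0<\sigma_k\le K^{1/4}$, there is a fixed sequence of initial states on which Algorithm 1 satisfies*
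$$\mathbb P\Big(\mathrm{Regret}(K)\ge\frac{\Delta K}{4\log K}\Big)\ge1-\frac3d.$$

To refute [1, Theorem 4.2], take $M=1$, $d=\lceil128\cdot700^2\log K\rceil$ and $K\to\infty$. Any schedule with $\sigma_k=\tilde O(H\sqrt d)$ eventually satisfies $\sigma_k\le K^{1/4}$. The claimed bound is then $\tilde O(\sqrt K)$, while the regret is at least $K/(2800\log K)$ with probability tending to one. Since $d=O(\log K)$, no larger polynomial in $d$ and $H$ would rescue the claim.

**Remark 4.4.** Let $M\le(\log K)/20$ and $d=\lfloor K^{1/4}\rfloor$. Then $\Delta\ge K^{-0.1}/100$, and Theorem 4.3 applies for large $K$. It gives regret at least $K^{0.9}/(400\log K)$, whereas $d^{3/2}H^{3/2}\sqrt T=O(K^{7/8})$. So the order $\log K$ for the number of chains cannot be reduced.

**Table 1.** Analyses of the rate $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ for Langevin value iteration.

| Analysis | Chains | Form of optimism used |
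|---|---|---|
| [1, Theorem 4.2] (refuted here) | $1$ | at all state-action pairs |
| [1, Theorem D.6] | $O(\log(T/\delta))$ | at all state-action pairs |
| Kuang et al. [3] | polylogarithmic | $Q\ge Q^*$ with high probability |
| Hsu et al. [4] | $\tilde O(d)$ | at all state-action pairs, via a net |
| Theorem 4.2 above | $O(\log(T/\delta))$ | on average along $\pi^*$ |

## 5 Conclusion and Future Work

The rate claimed for LMC-LSVI holds with logarithmically many chains and fails with one. The failure is caused by truncation. Symmetric noise, cut off at the largest possible value, becomes a downward bias. Averaging over many successor states preserves this bias and removes the fluctuations that would drive exploration.

Our counterexample has large constants and says nothing about the experiments in [1]. We leave open whether one chain with a different truncation rule can attain the same rate.

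## A Related Work

**Langevin exploration.** The explicit Gaussian calculation for LMC on a least-squares loss appears in Xu et al. [5] and in [1]. Those papers unroll it over all earlier rounds, whose data depend on the earlier noise. Proposition 3.1 applies the same calculation to one episode, conditionally on the past. The maximum of several samples was used by Ishfaq et al. [2]. The closest analyses to Theorem 4.2 are [1, Appendix D], Kuang et al. [3] and Hsu et al. [4]. Later work applies LMC to other posteriors [12] and to actor-critic methods [13].

**Truncation.** It has been recognized that truncation interferes with randomized optimism. Zanette et al. [9] use optimistic default values in its place. Cassel et al. [10] point out the bias that it creates and widen the truncation interval. Kuang et al. [3] observe that the pessimistic errors of a single sample propagate backward. We know of no earlier counterexample to [1, Theorem 4.2].

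**Sources of the proof ideas.** The regression identity and regret decomposition are standard [6, 17]. The self-normalized and potential inequalities are from [16]. Our density argument replaces the covering step of [1, 6]. It is a change of measure of the kind used in PAC-Bayesian and max-information bounds [14, 15]. Examining the noise only along the optimal policy is an idea found in [8, 9, 10]. Kitamura et al. [11] use optimism in expectation to simplify the analysis of a modified Thompson sampler for linear bandits.

## B Proof of the Regret Bound

### B.1 Supporting Lemmas

Assume the hypotheses of Theorem 4.2, and put $\bar w_h^k=\theta_h+\int V_{h+1}^k\,d\mu_h$. Since $0\le V_{h+1}^k\le H-h$,
$$\phi^\top\bar w_h^k=r_h+P_hV_{h+1}^k\in[0,H-h+1],\qquad\|\bar w_h^k\|\le H\sqrt d.\tag{3}$$
Define the prediction error $l_h^k=\phi^\top\bar w_h^k-Q_h^k$ and the event
$$\mathcal E_h^k=\Big\{\|\hat w_h^k+b_h^{k,m}-\bar w_h^k\|_{\Lambda_h^k}\le\sigma/2\ \text{ for all }m\Big\}.$$
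Let $\rho_h^k$ be the law of $(x_h,a_h)$ when $\pi^*$ is run from $x_1^k$. Both $\mathcal E_h^k$ and $\rho_h^k$ are determined by $\mathcal F_h^k$.

**Lemma B.1** (Confidence). *For all $k$ and $h$, $\mathbb P(\mathcal G\setminus\mathcal E_h^k)\le e^{-\iota}$.*

**Lemma B.2** (Optimism on average). *The variable $U=\sum_{k,h}\mathbf 1_{\mathcal E_h^k}\int(l_h^k)^+\,d\rho_h^k$ satisfies $\mathbb EU\le H\delta$.*

### B.2 Regret Analysis

*Proof of Theorem 4.2.* Put $R=\sigma\sqrt{2d+4\iota}$, so that the claimed bound is $7RH\sqrt{dK\iota}$. The regret never exceeds $HK$, so we may assume $R\le H\sqrt K$.

Let $X_k=\sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\in[0,H]$. Let $\bar X_k$ be its conditional mean given everything before the first action of episode $k$. With probability at least $1-\delta$, all of the following hold.

1. Every $\|\xi_h^{k,m}\|_{\Lambda_h^k}$ is at most $R$, and hence $\mathcal G$ holds. By Lemma E.1, this fails with probability at most $HKMe^{-\iota}=\delta/8$.
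2. Every $\mathcal E_h^k$ holds. By Lemma B.1, this adds at most $\delta/8$ to the failure probability.
3. $U\le4H$. By Lemma B.2 and Markov's inequality, this adds at most $\delta/4$.
4. $\sum_k(\bar X_k-X_k)\le H\sqrt{K\iota}$. By Lemma E.2, this adds at most $e^{-2\iota}\le\delta/8$.

Assume these four statements, and write
$$\mathrm{Regret}(K)=\underbrace{\sum_k(V_1^*-V_1^k)(x_1^k)}_{\text{(i)}}+\underbrace{\sum_k(V_1^k-V_1^{\pi^k})(x_1^k)}_{\text{(ii)}}.$$
For any policy $\pi$ and $a=\pi_h(x)$, the inequality $V_h^k(x)\ge Q_h^k(x,a)$ gives
$$(V_h^\pi-V_h^k)(x)\le l_h^k(x,a)+P_h(V_{h+1}^\pi-V_{h+1}^k)(x,a),\tag{4}$$
with equality when $\pi=\pi^k$.

**Bounding Term (i).** Iterating (4) with $\pi=\pi^*$ gives
$$\text{(i)}\le\sum_{k,h}\int l_h^k\,d\rho_h^k\le U\le4H.$$

**Bounding Term (ii).** Statements 1 and 2 give $\|w_h^{k,m}-\bar w_h^k\|_{\Lambda_h^k}\le\sigma/2+R\le2R$. By (3), truncation does not increase the distance to $\phi^\top\bar w_h^k$. Hence, for all $(x,a)$,
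$$|l_h^k(x,a)|\le2R\,\|\phi(x,a)\|_{(\Lambda_h^k)^{-1}}.$$
Iterating the equality in (4) now gives $\text{(ii)}\le2R\sum_k\bar X_k$. By Lemma E.3(b) and Cauchy–Schwarz, $\sum_kX_k\le H\sqrt{2dK\iota}$. Statement 4 then gives $\sum_k\bar X_k\le3H\sqrt{dK\iota}$.

Altogether, $\mathrm{Regret}(K)\le4H+6RH\sqrt{dK\iota}\le7RH\sqrt{dK\iota}$. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Proposition 3.1

Fix $h$ and $m$ and drop them from the notation. Put $\Lambda=\Lambda^k$ and $A=I-2\eta\Lambda$. The eigenvalues of $A$ lie in $[\frac12,1-\frac1{2\kappa}]$, so $0\preceq A^J\preceq I/(4HKd)$.

By (2), one update sends $w-\hat w^k$ to $A(w-\hat w^k)+\sqrt{2\eta}\,\sigma_k\epsilon$. After $J$ updates we obtain the stated decomposition, with
$$b^k=A^J(w^{k-1}-\hat w^k),\qquad \Sigma^k=2\eta\sigma_k^2\sum_{j=0}^{J-1}A^{2j}=\sigma_k^2(I-A^{2J})(I+A)^{-1}\Lambda^{-1}.$$
These matrices commute, and $(I-A^{2J})(I+A)^{-1}$ has eigenvalues in $[\frac14,1]$. This proves (a).

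For (b), putting $w=0$ in (2) gives $\|\hat w^k\|_\Lambda^2\le L^k(0)\le KH^2$. We use induction on $k$, starting from $w^0=0$. For $k\ge2$ we have $\Lambda^k\preceq2\Lambda^{k-1}$, so the induction hypothesis gives $\|w^{k-1}\|_\Lambda\le4\sqrt2H\sqrt K$. Since $A$ commutes with $\Lambda$,
$$\|b^k\|_\Lambda\le\frac{(4\sqrt2+1)H\sqrt K}{4HKd}\le\frac2{\sqrt K}.$$
On $\mathcal G$ it follows that $\|w^k\|_\Lambda\le H\sqrt K+2/\sqrt K+H\sqrt K\le4H\sqrt K$. ∎

### C.2 Proof of Lemma B.1

Fix $k$ and $h$. Put $\Lambda=\Lambda_h^k$ and $t=2H\sqrt{dM\iota}$. For $V:\mathcal S\to[0,H]$, define
$$S(V)=\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-P_hV(x_h^\tau,a_h^\tau)\big].$$
The normal equations and (3) give $\Lambda(\hat w_h^k-\bar w_h^k)=S(V_{h+1}^k)-\bar w_h^k$. If $\mathcal G$ holds and $\|S(V_{h+1}^k)\|_{\Lambda^{-1}}\le t$, then
$$\|\hat w_h^k+b_h^{k,m}-\bar w_h^k\|_\Lambda\le t+H\sqrt d+2\le5H\sqrt{dM\iota}\le\sigma/2,$$
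so $\mathcal E_h^k$ holds. This settles $h=H$, where $S(V_{H+1}^k)=0$.

For $h<H$, consider the cube $C=[-4H\sqrt K,4H\sqrt K]^{dM}$ and its random subset
$$B=\big\{W\in C:\ \|S(V_{h+1}[W])\|_{\Lambda^{-1}}>t\big\}.$$
By the preceding paragraph and Proposition 3.1(b), the event $\mathcal G\setminus\mathcal E_h^k$ implies $W_{h+1}^k\in B$.

For each deterministic $W$, Lemma E.3(a) gives $\mathbb P(W\in B)\le K^{d/2}e^{-8dM\iota}$. By Fubini's theorem,
$$\mathbb E\,\mathrm{vol}(B)\le(8H\sqrt K)^{dM}K^{d/2}e^{-8dM\iota}.$$

The set $B$ depends only on episodes before $k$, so $\mathcal F_{h+1}^k$ determines it. Given $\mathcal F_{h+1}^k$, the vector $W_{h+1}^k$ is Gaussian with covariance at least $\frac{\sigma^2}{4K}I\succeq\frac{H^2}{4K}I$. Whatever its mean, its density is at most $(\sqrt K/H)^{dM}$. Therefore
$$\mathbb P(W_{h+1}^k\in B)\le(\sqrt K/H)^{dM}\,\mathbb E\,\mathrm{vol}(B)\le(8K)^{dM}K^{d/2}e^{-8dM\iota}\le e^{-\iota},$$
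where the last step uses $8K\le e^\iota$. ∎

### C.3 Proof of Lemma B.2

Condition on $\mathcal F_h^k$ and suppose that $\mathcal E_h^k$ holds. Fix $(x,a)$, and put $\phi=\phi(x,a)$ and $s=\frac\sigma2\|\phi\|_{(\Lambda_h^k)^{-1}}$.

The $M$ variables $\phi^\top(w_h^{k,m}-\bar w_h^k)$ are independent Gaussians, with means at least $-s$ and standard deviations at least $s$. By Lemma E.1, each is nonnegative with probability at least $1/7$. If one of them is nonnegative, then (3) gives $l_h^k(x,a)\le0$. Since $l_h^k\le H$ always,
$$\mathbf 1_{\mathcal E_h^k}\,\mathbb E\big[l_h^k(x,a)^+\mid\mathcal F_h^k\big]\le H(6/7)^M\le He^{-M/7}\le\delta/K.$$
Integrate against the $\mathcal F_h^k$-measurable law $\rho_h^k$, take expectations, and sum over the $HK$ pairs $(k,h)$. ∎

## D Failure with Too Few Chains

*Proof of Theorem 4.3.* The hypotheses imply $d>10^7$, $K\ge d^4$, $M\le K$ and $\Delta\ge K^{-1/8}$. In particular,
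$$\frac4{\sqrt K}<\frac\Delta2,\qquad 2K^{3/4}\le\frac K{4\log K}.\tag{5}$$

**The MDP.** Put $D=d-2$. The states are a choice state $x_{\rm c}$, a forced state $x_{\rm f}$, and leaves $1,\dots,D$. The actions are *go* and *stop*. Label the standard basis of $\mathbb R^d$ as $e_{\rm g},e_{\rm s},e_1,\dots,e_D$, and set
$$\phi(x_{\rm c},\text{go})=e_{\rm g},\qquad\phi(x_{\rm c},\text{stop})=\phi(x_{\rm f},\cdot)=e_{\rm s},\qquad\phi(i,\cdot)=e_i.$$
At both steps, feature $e_{\rm g}$ leads to a uniformly random leaf, and every other feature leads to $x_{\rm f}$. The rewards are given by $\theta_1=(1-\Delta)e_{\rm s}$ and $\theta_2=\sum_{i=1}^De_i$. Each coordinate of $\mu_h$ is a probability measure, so Definition 4.1 holds.

From $x_{\rm c}$, going earns $1$ and stopping earns $1-\Delta$. Every $\Lambda_h^k$ is diagonal, and each diagonal entry is one plus a visit count.

**The initial states.** Round each $1+\sigma_k^2$ down to a power of two. At most $2+\frac12\log_2K\le\log K$ values occur. Hence there is a power of two $\nu\le1+\sqrt K$ for which
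$$\mathcal K=\{k:\ K/2<k\le K,\ \ \nu\le1+\sigma_k^2<2\nu\}$$
has at least $K/(2\log K)$ elements. Start the episodes in $\mathcal K$ at $x_{\rm c}$, and all others at $x_{\rm f}$.

Put $N=D\nu\le2K^{3/4}$. We show that, with probability at least $1-3/d$, the learner goes from $x_{\rm c}$ at most $N$ times. By (5), its regret is then at least $\Delta(|\mathcal K|-N)\ge\Delta K/(4\log K)$.

**The leaf counts.** Draw in advance the independent uniform leaves to be reached by successive uses of $e_{\rm g}$. Let $n_i$ count leaf $i$ among the first $N$ draws. Then $\sum_in_i^2=N+2Y$, where $Y$ counts the pairs of equal draws. The indicators of these pairs are pairwise independent, so $\operatorname{Var}Y\le\mathbb EY\le N\nu/2$. By Chebyshev's inequality, $\mathbb P(Y>N\nu)\le2/(N\nu)\le2/D$. So, except with probability $2/D$,
$$\sum_in_i^2\le3N\nu.\tag{6}$$
Call a leaf *light* if $n_i\le6\nu$. Under (6), the light leaves receive at least $N/2$ of the draws.

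For $k\in\mathcal K$, let $\mathcal B_k\in\mathcal F_2^k$ be the event that the learner has gone exactly $N$ times before episode $k$ and that (6) holds. We claim that
$$\mathbb P\big(\mathcal B_k\cap\mathcal G\cap\{a_1^k=\text{go}\}\big)\le5Me^{-\Delta^2D/16}.\tag{7}$$

**Truncation lowers the average leaf value.** Condition on $\mathcal F_2^k$. Suppose that $\mathcal B_k$ holds and that $\|b_2^{k,m}\|\le2/\sqrt K$ for all $m$. This condition is $\mathcal F_2^k$-measurable, and it holds on $\mathcal B_k\cap\mathcal G$.

We have $e_i^\top\hat w_2^k=1-1/(n_i+1)$. By Proposition 3.1(a), the variables $e_i^\top w_2^{k,m}$ are Gaussian and independent over $i$ and $m$. For a light leaf, $n_i+1\le7\nu$, so the mean minus one standard deviation is at most
$$1-\frac1{7\nu}-\frac12\sqrt{\frac{\nu-1}{7\nu}}+\frac2{\sqrt K}\le1-\frac18+\frac2{\sqrt K}\le0.9.$$
For the first inequality, use the term $1/(7\nu)$ when $\nu=1$ and the square root when $\nu\ge2$.

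Thus each light leaf has $V_2^k(i)\le0.9$ with probability at least $7^{-M}$. Truncation ensures $0\le V_2^k(i)\le1$ at every leaf. The average $\bar V=\frac1N\sum_in_iV_2^k(i)$ therefore has conditional mean at most
$$1-\tfrac12\cdot\tfrac1{10}\cdot7^{-M}=1-5\Delta.$$
Its summands are conditionally independent. Lemma E.2 and (6) give
$$\mathbb P(\bar V>1-4\Delta\mid\mathcal F_2^k)\le\exp\Big(-\frac{2\Delta^2N^2}{\sum_in_i^2}\Big)\le e^{-2\Delta^2D/3}.\tag{8}$$

**The first-step noise cannot compensate.** Before episode $k$, feature $e_{\rm s}$ has been used at step 1 at least $\lfloor K/2\rfloor$ times. All of its regression targets are at least $1-\Delta$. On $\mathcal B_k$, therefore,
$$e_{\rm g}^\top\hat w_1^k=\frac N{N+1}\bar V\le\bar V,\qquad e_{\rm s}^\top\hat w_1^k\ge1-\Delta-\frac2K.$$
Both corresponding diagonal entries of $\Lambda_1^k$ are at least $N$. Given $\mathcal F_1^k$, each of the $2M$ variables $e_{\rm g}^\top\xi_1^{k,m}$ and $e_{\rm s}^\top\xi_1^{k,m}$ thus has variance at most $\sigma_k^2/N\le2/D$. By Lemma E.1, they all lie in $[-\Delta/2,\Delta/2]$, except with probability $4Me^{-\Delta^2D/16}$.

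Suppose that they do, that $\bar V\le1-4\Delta$, and that $\mathcal G$ holds. Then (5) and Proposition 3.1(b) give
$$e_{\rm g}^\top w_1^{k,m}<1-3\Delta,\qquad e_{\rm s}^\top w_1^{k,m}>1-2\Delta\qquad\text{for every }m.$$
Both thresholds lie inside the truncation interval $[0,2]$, so the learner strictly prefers to stop. Together with (8), this proves (7).

**Combining the estimates.** We have $6d\sigma_k^2\le6K^{3/4}\le H^2K$, so Lemma E.1 with $t=d$ gives $\mathbb P(\mathcal G^c)\le2KMe^{-d}$. To go more than $N$ times, the learner must go in an episode before which it has gone exactly $N$ times. By (6) and (7), this has probability at most
$$\frac2D+2KMe^{-d}+5KMe^{-\Delta^2D/16}\le\frac2D+\frac7{K^2}\le\frac3d.$$
Here we used $M\le K$ and $d\ge\Delta^2D/16\ge\Delta^2d/32\ge4\log K$. ∎

## E Auxiliary Lemmas

**Lemma E.1** (Gaussian tails). *A standard normal $Z$ satisfies $\mathbb P(Z\ge1)>1/7$ and $\mathbb P(|Z|>t)\le2e^{-t^2/2}$. If $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $\Sigma\preceq\sigma^2\Lambda^{-1}$, then*
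$$\mathbb P\big(\|\xi\|_\Lambda^2>\sigma^2(2d+4t)\big)\le e^{-t}.$$

*Proof.* The scalar facts are standard, with $\mathbb P(Z\ge1)=0.158\ldots$. For the last claim, apply Markov's inequality and $\mathbb E\exp(\|\xi\|_\Lambda^2/(4\sigma^2))\le2^{d/2}$. ∎

The next lemma is the classical Hoeffding–Azuma inequality.

**Lemma E.2.** *Let $Y_1,\dots,Y_n$ be martingale differences. Suppose that, given the past, $Y_j$ lies in an interval of predictable length $c_j$. Then $\mathbb E\exp\sum_j(Y_j-c_j^2/8)\le1$. If the $c_j$ are deterministic, then for $t>0$,*
$$\mathbb P\Big(\sum_jY_j>t\Big)\le\exp\Big(-2t^2\Big/\sum_jc_j^2\Big).$$

**Lemma E.3** ([16]). *Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ have norm at most one. Put $\Lambda_j=I+\sum_{i<j}\phi_i\phi_i^\top$ and $\Lambda=\Lambda_{n+1}$.*

*(a) Suppose that the $\phi_j$ are predictable, and that the $\zeta_j$ are martingale differences, each conditionally confined to an interval of length $H$. Then $S=\sum_j\phi_j\zeta_j$ satisfies*
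$$\mathbb P(\|S\|_{\Lambda^{-1}}>t)\le(n+1)^{d/2}e^{-2t^2/H^2}.$$

*(b) $\sum_j\|\phi_j\|_{\Lambda_j^{-1}}^2\le2d\log(n+1)$.*

*Proof.* Both parts use $\det\Lambda\le(n+1)^d$.

For (a), Lemma E.2 gives $\mathbb E\exp\big(\frac2Hu^\top S-\frac12u^\top(\Lambda-I)u\big)\le1$ for each $u\in\mathbb R^d$. Averaging over $u\sim\mathcal N(0,I)$ yields
$$\mathbb E\Big[(\det\Lambda)^{-1/2}\exp\big(2\|S\|_{\Lambda^{-1}}^2/H^2\big)\Big]\le1.$$
Markov's inequality completes the argument.

For (b), use $z\le2\log(1+z)$ on $[0,1]$ and $1+\|\phi_j\|_{\Lambda_j^{-1}}^2=\det\Lambda_{j+1}/\det\Lambda_j$, and sum over $j$. ∎
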